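# Minimax Estimation of Mixtures of Gaussian Processes: From Sparse to Dense Designs, and From Overlapping to Separated Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ curves from a mixture of $C$ Gaussian processes are each observed with noise at $N$ uniformly random times. We determine the minimax Wasserstein rate for the component mean curves, jointly in $n$, $N$ and the separation $\Delta$ between components. For fixed $C\ge2$, Sobolev smoothness $\alpha\ge1$, proportions bounded below by a small constant, $\Delta$ below a small constant, and $N\ge r$, the rate is
$$\min\{n^{-1/(2r)},\,n^{-1/2}\Delta^{1-r}\}+\min\{(nN^{2C})^{-\alpha/(4C\alpha+1)},\,(nN\Delta^{4C-2})^{-\alpha/(2\alpha+1)}\}.$$
Here $r=4C-2$ when each component has its own unknown covariance, and $r=2C$ when the unknown covariance is shared. The transition from sparse to dense sampling therefore depends on the overlap. At fixed separation it occurs at the classical $N\asymp n^{1/(2\alpha)}$. Without separation it occurs at $N\asymp n^{1/(8C^2\alpha)}$ for a shared covariance, and it disappears for component-specific covariances. In each model one estimator attains the rate without knowing $\Delta$. We make no claim of computational efficiency.

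**Keywords:** Functional clustering, Gaussian process, Method of moments, Minimax rate, Phase transition, Sparse longitudinal data

## 1 Introduction

Functional data are usually recorded at finitely many times and with error. For a homogeneous population, the effect of this sampling is well understood. Yao et al. (2005) showed that a few measurements per subject suffice when subjects are pooled. Cai and Yuan (2011) proved that the optimal rate for an $\alpha$-smooth mean curve is $n^{-1/2}+(nN)^{-\alpha/(2\alpha+1)}$, so that curves are effectively fully observed once $N$ reaches $n^{1/(2\alpha)}$. Zhang and Wang (2016) give the corresponding theory for kernel smoothers.

Many populations consist of several unobserved classes. James and Sugar (2003) modelled them by a spline-based Gaussian mixture. Huang, Li, Wang and Yao (2014) studied the nonparametric mixture of Gaussian processes, proved identifiability, and proposed an EM-type kernel procedure. They argued, and found in simulations, that well-separated classes behave like labelled data, whereas overlapping classes call for the joint behaviour of the measurements within a curve. They gave no convergence rates, and they left open the choice of the number of components for sparse data. This leaves a basic question: how accurately can overlapping classes of curves be recovered, and how many measurements per curve does it take?

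For mixtures of fully observed vectors, sharp answers are available.

- Heinrich and Kahn (2018) and Wu and Yang (2020) treat univariate location mixtures. Hardt and Price (2015) treat two components with unequal variances.
- Doss et al. (2023) and Bui (2026) find the dependence on dimension for a known and an unknown common covariance, respectively.
- Nguyen et al. (2026) find the dependence on separation in fixed dimension, for shared and unshared covariances. See also arXiv:2612.49006 for the unshared case.

These results do not settle the functional problem. The basis coefficients of a curve are not observed, and their estimates are not Gaussian mixtures. The coefficients also have very different scales, so a bound that involves only their number misses the role of $N$.

We determine the minimax rate for the mean curves under the conditions of Section 2. It is the sum of the known finite-dimensional rate and a new term, the cost of discrete sampling. The new term has the same form for shared and unshared covariances. Under heavy overlap it depends on $nN^{2C}$ instead of $nN$: information is carried by $2C$-tuples of measurements from the same curve. This makes the observation of Huang et al. quantitative. We also obtain a consistent choice of the number of components for bounded $N\ge r$, given an upper bound on that number.

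The estimator follows the plan of Doss et al. (2023), which is to find a subspace of bounded dimension that nearly contains the means and then to fit a mixture on it. The main work is finding that subspace. We use a cascade from high to low frequencies, an inequality under which the highest moment is needed in only one direction, and signed subject weights that isolate one component.

Section 2 states the model and the rates. Section 3 constructs the estimator, and Section 4 discusses the limits of the results. Proofs are in the Appendix.

## 2 Model and Minimax Rates

Let $X_1,\dots,X_n$ be independent random curves on $[0,1]$. With probability $\rho_c$, a curve is a Gaussian process with mean $\mu_c$ and covariance operator $G_c$. Write $\theta_c=(\mu_c,G_c)$ and $P=\sum_c\rho_c\delta_{\theta_c}$. We observe the times $t_{ij}$ and
$$y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i\le n,\ j\le N. \tag{2.1}$$
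Let $\varphi_1=1$ and $\varphi_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$. Put $v_k=\langle v,\varphi_k\rangle$. Norms are $L^2$ norms for functions and operator norms for operators.

**(C1)** Subjects are independent and identically distributed. Given $X_i$, the pairs $(t_{ij},\epsilon_{ij})$ are independent and each $t_{ij}$ is uniform. Moreover $E(\epsilon_{ij}\mid X_i,t_{ij})=0$ and $E(\epsilon_{ij}^2\mid X_i,t_{ij})\le\sigma^2$, where $\sigma>0$.

**(C2)** For fixed $\alpha\ge1$ and $L>0$, and for all $c$ and $v$,
$$\langle\mu_c,v\rangle^2+\langle G_cv,v\rangle\le L^2\sum_k k^{-2\alpha}v_k^2 .$$

**(C3)** $P$ has at most $C$ atoms, where $C\ge2$, and each has weight at least $\rho_0>0$.

Condition (C2) places the means in a Sobolev ball and imposes the same regularity on the covariances. With $\alpha=1$ it allows Brownian motion. No finite rank is assumed.

We consider two models.

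- **Model I:** the $G_c$ may differ, as in Huang et al. (2014). Put $r=4C-2$.
- **Model II:** the $G_c$ are equal and unknown. Put $r=2C$.

The distance between two components is
$$|\theta-\theta'|=\|\mu-\mu'\|+\|G-G'\|^{1/2}.$$
Let $\Delta(P)$ be the smallest distance between atoms of $P$, with $\Delta(P)=0$ if there are fewer than $C$ atoms. Let $\mathcal P(\Delta)$ be the set of laws in the model that satisfy (C1)–(C3) and $\Delta(P)\ge\Delta$.

The loss $W(\hat P,P)$ is the $1$-Wasserstein distance in $L^2$ between $\sum\hat\rho_c\delta_{\hat\mu_c}$ and $\sum\rho_c\delta_{\mu_c}$. Every true mean curve lies within $W/\rho_0$ of an estimated one.

Define
$$\delta_n=n^{-1/(2r)},\qquad \tau=(nN^{2C})^{-\alpha/(4C\alpha+1)},\qquad \ell(\Delta)=(nN\Delta^{4C-2})^{-\alpha/(2\alpha+1)},$$
$$R_1(\Delta)=\min\{\delta_n,\ n^{-1/2}\Delta^{1-r}\},\qquad R_2(\Delta)=\min\{\tau,\ \ell(\Delta)\}.$$
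Negative powers of zero are infinite. Constants in $\lesssim$ and $\asymp$ depend only on $C,\alpha,L,\sigma,\rho_0$. Let $\rho^*\le1/C$ be the smallest weight of the $C$-point Gauss quadrature for $N(0,1)$.

**Theorem 1** *Let $\rho_0<\rho^*$. There are constants $n_0$ and $\Delta_0>0$ such that, in either model, for all $n\ge n_0$, $N\ge r$ and $0\le\Delta\le\Delta_0$,*
$$\inf_{\hat P}\ \sup_{\mathcal P(\Delta)}E\,W(\hat P,P)\ \asymp\ R_1(\Delta)+R_2(\Delta).$$
*The estimator of Section 3 does not use $\Delta$, and it attains the upper bound for every $\rho_0>0$ and $\Delta\ge0$. The lower bound holds already for independent $N(0,\sigma^2)$ errors.*

The term $R_1$ is the finite-dimensional rate of Nguyen et al. (2026). We quote their lower bound for it in Model I and prove the other bounds. The two extreme cases are as follows.

| | Fixed $\Delta>0$ | $\Delta=0$ |
|---|---|---|
| Model I | $n^{-1/2}+(nN)^{-\alpha/(2\alpha+1)}$ | $n^{-1/(8C-4)}$ |
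| Model II | $n^{-1/2}+(nN)^{-\alpha/(2\alpha+1)}$ | $n^{-1/(4C)}+(nN^{2C})^{-\alpha/(4C\alpha+1)}$ |

At fixed separation, the missing labels cost only a constant factor. In Model II without separation, doubling $N$ is worth as much as multiplying $n$ by $4^C$, until $N$ reaches $n^{1/(8C^2\alpha)}$. For two classes and $\alpha=1$, the transition moves from $n^{1/2}$ to $n^{1/32}$. In Model I without separation, $4C-2$ measurements per curve give the same worst-case rate as any larger number.

Under (C1), at least $r$ measurements are needed to recover the whole mixture at a polynomial rate.

**Theorem 2** *Let $\rho_0<\rho^*$, $N<r$ and $n\ge n_0$. Over $\mathcal P(0)$, the minimax risk for $W$ in Model II is $\gtrsim(\log n)^{-1/2}$. In Model I, the minimax $1$-Wasserstein risk for $\sum\rho_c\delta_{G_c}$ in operator norm is $\gtrsim(\log n)^{-1}$.*

Theorem 2 uses errors whose law depends on the curve, as (C1) permits. It makes no assertion about independent Gaussian errors.

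## 3 Estimation Procedures

Assume $N\ge r$. Each step below uses fresh subjects unless stated otherwise. All optimizers are chosen measurably.

### 3.1 Fitting a Mixture on a Subspace

Form $r$ disjoint groups of $N_0=\lfloor N/r\rfloor$ measurements within each subject, and put
$$Z_{il}(v)=N_0^{-1}\sum_{j\in\text{group }l}y_{ij}\,v(t_{ij}).$$
Given $X_i$, these variables are independent with mean $\langle X_i,v\rangle$. For $k\le r$, the product $\prod_{l\le k}Z_{il}(v)$ is therefore unbiased for $m_k(P,v)=E\langle X,v\rangle^k$. This extends the familiar deletion of diagonal terms in covariance smoothing.

Let $V$ be a subspace of dimension $d$, with projection $\Pi_V$. Let $P_V$ be the image of $P$ under $(\mu,G)\mapsto(\Pi_V\mu,\Pi_VG\Pi_V)$. Write $P_w$ when $V$ is spanned by a unit vector $w$. Define the scale of $V$ by
$$\lambda_V^2=N^{-1}+\sup_{v\in V,\ \|v\|=1}\sum_kk^{-2\alpha}v_k^2\ \le2 .$$

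As in Bui (2026), we use medians of means on a net. Take $n'\ge4d$ subjects and form $4d$ batches of size $\lfloor n'/(4d)\rfloor$. Let $\hat m_k(v)$ be the median of the batch averages of $\prod_{l\le k}Z_{il}(v)$. Let $\mathcal N$ be a $1/(2r)$-net of the unit sphere of $V$ with at most $(1+4r)^d$ points, and set
$$\Xi_V(Q)=\sqrt{n'/d}\ \max_{1\le k\le r}\ \max_{v\in\mathcal N}\ \lambda_V^{-k}\,|\hat m_k(v)-m_k(Q,v)|. \tag{3.1}$$

Let $\mathcal Q_V$ be the compact set of mixing measures of the model on $V$ that satisfy (C3) and have $\|\mu\|\le L\lambda_V$ and $\|G\|\le L^2\lambda_V^2$ at every atom. It contains $P_V$. A *fit on $V$* is a minimizer of $\Xi_V$ over $\mathcal Q_V$.

A *separating direction* for $Q$ is a unit vector $w\in V$ such that passing from $Q$ to $Q_w$ retains at least a fraction $c_C>0$ of every distance between atoms. Its existence is shown in Appendix A.2.

### 3.2 Initial Estimation

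This stage uses half of the subjects.

#### 3.2.1 Component-Specific Covariances

Let $V$ be the span of the first $\lceil n^{1/r}\rceil$ basis functions. Use one quarter of the subjects to compute a fit $Q$ on $V$, and take a separating direction $w$ for $Q$. Use a second quarter to compute $\Xi_{\mathbb Rw}$. Let $\tilde P$ minimize
$$\Xi_V(Q')+\Xi_{\mathbb Rw}(Q'_w)\quad\text{over } Q'\in\mathcal Q_V .$$

#### 3.2.2 Common Covariance

Let $J$ be the smallest integer with $2^{-J\alpha}\le\max(\tau,n^{-1/2})$. Put
$$B_j=\operatorname{span}\{\varphi_k:2^j\le k<2^{j+1}\},\qquad \kappa_j=1+\min(j,J-j).$$
Start from $U_{J+1}=\{0\}$. For $j=J,J-1,\dots,0$, do the following.

**Step 1:** Compute a fit $Q_j$ on $V_j=B_j\oplus U_{j+1}$ from $\lfloor n/(8\kappa_j^2)\rfloor$ subjects.

**Step 2:** Let $U_j$ be the span of the means of $Q_j$.

Set $\tilde P=Q_0$. Fewer than $n/2$ subjects are used.

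*Remark.* The order of the steps matters. High-frequency blocks have large dimension but small variance. They are compressed to at most $C$ directions before they meet the large variance at low frequencies.

Let $H$ be the Hausdorff distance between the atoms of $\tilde P$ and $P$ in Model I, and between their sets of means in Model II. Put $R_0=\delta_n$ in Model I and $R_0=\max(\delta_n,\tau)$ in Model II.

**Theorem 3** *Under (C1)–(C3), for $N\ge r$ and $n\ge n_0$, we have $E H^r\lesssim R_0^r$.*

In Model I this also estimates the covariance operators at the rate $n^{-1/(4C-2)}$.

### 3.3 Refined Estimation

Let $w$ now be a separating direction for $\tilde P$. For $0\le k\le2C-1$, average over a third quarter of the subjects to obtain
$$\hat b_k(d)=\operatorname*{ave}_i\Big\{\prod_{l\le k}Z_{il}(w)\Big\}\sum_{m\le d}Z_{ir}(\varphi_m)\varphi_m . \tag{3.2}$$
This is a series smoother with signed subject weights. The weights take the place of the posterior probabilities in an EM algorithm. Put
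$$\tilde d=\big\lceil\{nN\Delta(\tilde P)^{4C-2}\}^{1/(2\alpha+1)}\big\rceil .$$

Let $U$ be the span of $w$, the means of $\tilde P$, and the vectors $\hat b_k(\tilde d)$. In Model II, also include $U_{j_0}$ and the vectors $\hat b_k(2^{j_0}-1)$, where $j_0=\min(\lceil\log_2N\rceil,J+1)$. Then $\dim U\le6C+1$.

The final estimator $\hat P$ is a fit on $U$ from the last quarter of the subjects.

### 3.4 Choice of the Number of Components

Theorem 3 needs only an upper bound $C$ on the number of components. Join two atoms of $\tilde P$ when their distance is at most $h$, and let $\hat C$ be the number of connected groups.

**Corollary 1** *Under the conditions of Theorem 3, suppose that $P$ has $C_0\le C$ atoms at mutual distances at least $3h$. Then $\Pr(\hat C\ne C_0)\lesssim(R_0/h)^r$.*

Indeed, $\hat C=C_0$ whenever $H<h/2$. The choice is thus consistent for any fixed mixture if $h\to0$ and $h/R_0\to\infty$, even when $N=r$.

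## 4 Discussion

For a mixture of Gaussian processes, whether a design is sparse or dense depends on the separation and the covariance structure, as well as on $n$ and the smoothness. Theorem 1 gives this dependence up to constants.

Several questions remain.

- The initial fits use nets of size exponential in the dimension. We do not know whether the rates are attainable in polynomial time.
- The estimator uses $\alpha$, $L$, $\rho_0$ and the known design distribution.
- With independent Gaussian errors, powers of a single measurement are informative. The rate for $N<r$ in that case is not determined here.
- The separation-dependent rate for the covariance operators is also not determined here.

## Appendix

### A.1 Sums of Gaussian Generating Functions

Fix a dimension $p$. For a *node* $\theta=(a,S)$, with $a\in\mathbb R^p$ and $S$ any real symmetric matrix, put
$$e_\theta(u)=\exp(a^Tu+u^TSu/2),\qquad|\theta|=\|a\|+\|S\|^{1/2}.$$
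Nonzero polynomial multiples of $e_\theta$ with distinct nodes are linearly independent. To see this, restrict to a generic real line and compare growth at infinity.

A *sum* is a function $F=\sum_{j\le m}q_je_{\theta_j}$ whose coefficients $q_j$ are real polynomials of degree at most one. Repeated nodes and zero coefficients are allowed. Write
$$\|F\|=\sup_{u\in\mathbb C^p,\ \|u\|\le1}|F(u)|,\qquad [F]_K=\max_{k\le K}\|\nabla^kF(0)\|.$$
The *order* of a function is its order of vanishing at $0$. In A.1 and A.2, constants may also depend on a bound for the nodes. In A.1 they may depend on $m$ and $p$.

**Lemma 1** *Let $F_n\not\equiv0$ be sums of $m$ terms with bounded nodes. Along a subsequence, the nodes converge and there are $c_n>0$ such that*
$$F_n/c_n\to\sum_lp_le_{\vartheta_l}\not\equiv0$$
*locally uniformly on $\mathbb C^p$. Here the $\vartheta_l$ are the distinct limits of the nodes and the $p_l$ are real polynomials. Moreover $|F_n(u)|/c_n\le Be^{B\|u\|^2}$ for some $B$.*

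*Proof.* We use induction on $m$ and pass to subsequences freely. If all nodes of $F_n$ coincide, normalize its polynomial coefficient.

If the nodes have at least two limits, split $F_n$ according to these limits. Apply the induction hypothesis to the nonzero parts, and let $c_n$ be the largest of their normalizers. The limit is nonzero by linear independence.

Otherwise the nodes have diameter $D_n\to0$ with $D_n>0$. The sum $\tilde F_n(u)=(e_{-\theta_{n1}}F_n)(u/D_n)$ has bounded nodes of diameter one. The preceding case gives $\tilde F_n/\tilde c_n\to\tilde F\not\equiv0$, with the stated growth bound.

Let $k$ be the order of $\tilde F$, and let $T_n$ be the Taylor polynomial of degree $k$ of $\tilde F_n(D_nu)$. Put $c_n=\|T_n\|$, which is at least a positive multiple of $\tilde c_nD_n^k$. Cauchy's estimate for $z\mapsto\tilde F_n(zu)$ gives
$$|\tilde F_n(D_nu)-T_n(u)|\le \tilde c_nBe^{B\|u\|^2}D_n^{k+1}/(1-D_n).$$
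After division by $c_n$, the remainder tends to zero and $T_n/c_n$ tends to a nonzero polynomial. Multiply by $e_{\theta_{n1}}$ to finish. ∎

The next lemma extends the sign-change argument of Kalai et al. (2010).

**Lemma 2** *(a) Let $p=1$ and $F=\sum_{l\le m}p_le_{\theta_l}$, where the nodes $\theta_l=(a_l,s_l)$ are distinct, $s_1=\max s_l$, and $p_l$ is a nonzero real polynomial of degree $d_l$. The order of $F$ is at most*
$$d_1+\sum_{l\ge2}(2\lfloor d_l/2\rfloor+2).$$

*(b) In each family below, every nonzero locally uniform limit of members with bounded nodes has order at most the stated index $K$.*

- *(F1) Sums of $m$ terms with constant coefficients: $K=2m-2$.*
- *(F2) Differences of two sums, each with at most $C$ terms, nonnegative constant coefficients and a single matrix $S$: $K=2C$.*
- *(F3) Sums of $m$ terms with $p=1$: $K=2m-1$.*

*Proof.* Let $\phi_{a,s}$ be the $N(a,s)$ density. For large $T$, put $g_F=\sum_lp_l(-\partial)\phi_{a_l,s_l+T}$, so that
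$$\int e^{ux}g_F(x)\,dx=e^{Tu^2/2}F(u).$$
If $g_F$ has at most $K$ sign changes, some polynomial of degree at most $K$ has a positive integral against it. Then $F$ has order at most $K$.

A bound on the number of sign changes is preserved by pointwise limits. It is also preserved when a signed measure is convolved with a normal density (Karlin, 1968).

(a) By perturbation, assume $s_1>\dots>s_m$. For $s<s_l$, let
$$g_{l,s}=\sum_{i\le l}p_i(-\partial)\phi_{a_i,s_i-s}.$$
The function $g_{1,s}$ has at most $d_1$ sign changes. For $l\ge2$, $g_{l,s}$ is a Gaussian convolution of $g_{l-1,s_l}+p_l(-\partial)\delta_{a_l}$.

By moving $a_l$ slightly, assume $g_{l-1,s_l}(a_l)\ne0$. Delete this function on a short interval around $a_l$. Approximate $p_l(-\partial)\delta_{a_l}$ by finite differences, using $d_l+1$ point masses in that interval. This inserts at most $d_l+1$ signs between two equal signs, so it adds an even number of sign changes, at most $d_l+2$. Convolve and let the interval shrink. Induction on $l$ proves the bound for $g_F=g_{m,-T}$.

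(b) Restrict to a real line through $0$ on which the limit is not identically zero. For members of (F1) and (F3), the proof of (a) gives at most $K$ sign changes. For (F2), $\pm g_F$ is a Gaussian convolution of a nonnegative measure minus at most $C$ point masses, so it has at most $2C$ sign changes.

Take $T$ large. The growth bound of Lemma 1, Fourier inversion and dominated convergence show that $g_{F_n}$ converges pointwise along a subsequence. The bound therefore passes to the limit. ∎

For a set $I$ of terms, let $F_I$ be the corresponding subsum.

**Lemma 3** *In each family, with bounded nodes, $\|F\|\lesssim[F]_K$. If the nodes in $I$ are at distance at least $c>0$ from the other nodes, then $\|F_I\|\lesssim\|F\|$, with a constant depending on $c$.*

*Proof.* If the first claim failed, Lemma 1 would give a nonzero limit of order greater than $K$. If the second failed, $F_{n,I}/\|F_{n,I}\|$ and $-F_{n,I^c}/\|F_{n,I}\|$ would have the same nonzero limit. By Lemma 1 this limit would have two representations with disjoint sets of nodes, contradicting linear independence. ∎

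We next organize the nodes in a tree, as in Heinrich and Kahn (2018). A set $I$ of terms whose nodes have diameter $D_I>0$ can be split into two children at distance at least $D_I/m$: cut the longest edge of a minimum spanning tree. Start from all terms, with diameter $D$, and repeat until all diameters are zero.

For $x>0$ with $x\ge D_I$, and any node $\theta$ of $I$, put
$$\|F_I\|_x=\sup_{\|u\|\le1/x}|e_{-\theta}(u)F_I(u)|.$$
The choice of $\theta$ changes this by a bounded factor only. The families are closed under subsums, rescaling and multiplication by $e_{-\theta}$. For a child $I'$ of $I$, Lemma 3 and Cauchy's estimate therefore give
$$\|F_{I'}\|_{D_I}\lesssim\|F_I\|_{D_I},\qquad \|F_{I'}\|_{D_{I'}}\lesssim(D_I/D_{I'})^{K'}\|F_{I'}\|_{D_I}\quad\text{if }D_{I'}>0.$$
Here $K'\le K$ is any index valid for proper subsums. Iterating these bounds, and applying Lemma 3 at the root, we obtain
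$$\|F_{I'}\|_{D_I}\ \lesssim\ (D/D_I)^{K'}\|F\|_D\ \lesssim\ D_I^{-K}[F]_K . \tag{A.1}$$

### A.2 From Moments to Components

Let $P,Q$ be mixing measures of the same model on a Euclidean space, with bounded nodes and satisfying (C3). Put $F=\int e_\theta\,d(P-Q)$. Then $\nabla^kF(0)$ is the difference of their $k$th moment tensors, and $F$ belongs to (F1) or (F2) with index $r$.

Let $W^*$ be the $1$-Wasserstein distance for $|\cdot|$. Then $W\le W^*$, and the Hausdorff distance between the supports is at most $W^*/\rho_0$. We write $\operatorname{diam}$ for the diameter of a support.

The constants below do not depend on the ambient dimension. To see this, compress to the span of all mean differences, one leading eigenvector of each covariance difference, and any given direction $w$. This space has bounded dimension. The compression preserves all distances between nodes and does not increase moment differences.

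The same reduction gives separating directions. Normalize each nonzero form $\langle\mu_c-\mu_{c'},w\rangle$ and $\langle(G_c-G_{c'})w,w\rangle$ to have maximum modulus one on the unit sphere. By compactness, their product has maximum modulus at least a constant depending only on $C$. At a maximizer, every factor is at least that large in modulus.

Matching mass from the leaves of the tree upwards gives
$$W^*(P,Q)\le\sum_I D_I\sum_{I'\text{ child of }I}|F_{I'}(0)|,\qquad |F_{I'}(0)|\le1. \tag{A.2}$$

Inequalities of the following kind are known (Wu and Yang, 2020; Bui, 2026; Nguyen et al., 2026). We derive the form we need.

**Lemma 4** *Let $\eta=[F]_r$. Then $W^*(P,Q)\lesssim\eta^{1/r}$. If $\Delta(P)>0$, then $W(P,Q)\lesssim\eta\,\Delta(P)^{1-r}$.*

*Proof.* By (A.1), each term of (A.2) is $\lesssim D_I\min(1,\eta D_I^{-r})\le\eta^{1/r}$.

Put $\Delta=\Delta(P)$. The second claim follows from the first unless $\eta\le c\Delta^r$ for a small constant $c$. In that case the atoms form $C$ pairs $\{\theta_c,\theta'_c\}$, each of diameter less than $\Delta/(2C)$. The split of a union of two or more pairs cannot separate a pair. Each pair is therefore a child of a set $I$ with $D_I\ge\Delta$.

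Apply (A.1) and Cauchy's estimate to the gradient at zero of $\rho_c-\rho_c'e_{\theta_c'-\theta_c}$. This gives $\|a_c'-a_c\|\lesssim\eta\Delta^{1-r}$, which bounds the cost of moving means within pairs. Above the pairs, each term of (A.2) is $\lesssim\eta D_I^{1-r}\le\eta\Delta^{1-r}$. ∎

The next lemma supplies the signed weights. Recovering means from moments that are linear in all but one direction goes back to Lindsay and Basak (1993). The point here is that the exponent is $2C-1$ even for unequal variances.

**Lemma 5** *Let $\theta_1,\dots,\theta_C$ be bounded parameters of univariate normal laws, at mutual distances at least $\Delta>0$, with expectations $E_1,\dots,E_C$. For each $c$ there is a polynomial $\psi_c(z)=\sum_{k<2C}\beta_{ck}z^k$ such that, for all $c'$,*
$$E_{c'}\psi_c(Z)=1\{c'=c\},\qquad E_{c'}\psi_c'(Z)=0,\qquad|\beta_{ck}|\lesssim\Delta^{1-2C}.$$

*Proof.* For $F=\sum_c(x_c+x_c'u)e_{\theta_c}$ we have
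$$F^{(k)}(0)=\sum_c(x_cE_cZ^k+x_c'\,kE_cZ^{k-1}).$$
By Lemma 2, the map $(x,x')\mapsto(F^{(k)}(0))_{k<2C}$ is injective, hence invertible. Write $x_c=\sum_k\beta_{ck}F^{(k)}(0)$. Comparing coefficients gives the two identities. Applying (A.1) in family (F3) to the singleton $\{c\}$ gives $|x_c|\lesssim\Delta^{1-2C}[F]_{2C-1}$, which bounds the $\beta_{ck}$. ∎

The last lemma shows that in Model I the moment of order $r$ is needed in only one direction.

**Lemma 6** *In Model I, let $\varepsilon=[F]_{r-1}$.*

*(a) The diameter $D$ of the union of the supports satisfies $D\lesssim\operatorname{diam}P+\varepsilon^{1/(r-1)}$.*

*(b) Let $w$ be a unit vector, let $\eta=\max_{k\le r}|\partial_w^kF(0)|$, and let $\delta\ge\varepsilon^{1/(r-1)}+\eta^{1/r}$. If $\operatorname{diam}P\lesssim\operatorname{diam}P_w+\delta$, then $W^*(P,Q)\lesssim\delta$.*

*Proof.* (a) Suppose not. Then along some sequence $\operatorname{diam}P/D\to0$ and $\varepsilon D^{1-r}\to0$. Translate an atom of $P$ to zero and rescale by $D$. A subsequence of the resulting sums converges to $1-\int e_\theta\,dQ_\infty$, where $Q_\infty$ has a nonzero atom of weight at least $\rho_0$.

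This limit is nonzero and has at most $C+1$ terms, so its order is at most $2C\le r-1$. But all its derivatives up to order $r-1$ vanish at zero, a contradiction.

(b) We first prove the following claim. For sums in (F1) with $2C$ terms, whose nodes are bounded and whose $w$-projections have diameter at least $c>0$,
$$\|F\|\lesssim[F]_{r-1}+|\partial_w^rF(0)|. \tag{A.3}$$

By rotation we may fix $w$. If (A.3) fails, Lemma 1 gives sums $F_n$ with $\|F_n\|=1$ that converge to some $F\not\equiv0$ of order at least $r$, with $\partial_w^rF(0)=0$. The function $u\mapsto F(uw)$ has order greater than $r$, so it vanishes identically by Lemma 2(b).

Group the terms by the limits $\vartheta_g$ of the $w$-projections of their nodes. There are at least two groups, and their sizes $m_g$ add to $2C$. By Lemmas 1 and 3, the subsums $F_{n,g}$ converge along a subsequence to limits $F_g$. Choose a real $v$ with $F(uw+tv)\not\equiv0$, and expand
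$$F_g(uw+tv)=e_{\vartheta_g}(u)\sum_{i\ge0}t^iq_{gi}(u),$$
where the $q_{gi}$ are polynomials. Let $j$ be the least $i$ for which some $q_{gi}$ is nonzero. By linear independence, $j\ge1$ and $\Psi=\sum_gq_{gj}e_{\vartheta_g}\not\equiv0$. Since $\Psi$ is the coefficient of $t^j$ in $F(uw+tv)$, its order is at least $r-j$.

Suppose that $q_{gj}\ne0$ has degree $d_g$. Consider
$$x^{-j-d_g}\,t^{-j}\,e_{-\vartheta_g}(xu)\,F_{n,g}\{xu(w+tv)\}.$$
Let $n\to\infty$, then $t\to0$, then $x\to\infty$. The limit is a nonzero multiple of $u^{j+d_g}$. Along a diagonal sequence these functions are univariate members of (F1) with $m_g$ terms and bounded nodes. Hence $j+d_g\le2m_g-2$.

By Lemma 2(a), the order of $\Psi$ is at most
$$\sum_{g:\,q_{gj}\ne0}(2m_g-j)-2 .$$
This is at most $r-2j$ if two or more groups contribute. It is at most $r-j-2$ if only one contributes, since each $m_g\le2C-1$. Both bounds are less than $r-j$, and the contradiction proves (A.3).

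Return to $P$ and $Q$. By (a), $D\lesssim\operatorname{diam}P_w+\delta$. Either $D\lesssim\delta$, and we are done, or $D\ge\delta$ and $\operatorname{diam}P_w\gtrsim D$. In the second case, translate, rescale and apply (A.3) to get
$$\|F\|_D\lesssim\varepsilon D^{1-r}+\eta D^{-r}\lesssim(\delta/D)^{r-1}.$$
Proper subsums have index $r-2$. The first inequality of (A.1) thus gives $|F_{I'}(0)|\lesssim(\delta/D_I)^{r-1}$, and (A.2) gives $W^*\lesssim\delta$. ∎

### A.3 Proof of Theorem 3

Let $\Pi_d$ be the projection on the first $d$ basis functions. Condition (C2) gives $\sup_tEX(t)^2\lesssim1$ and
$$\|\mu_c-\Pi_d\mu_c\|\le Ld^{-\alpha},\qquad\|G_c-\Pi_dG_c\Pi_d\|\le2L^2d^{-\alpha}. \tag{A.4}$$

*Accuracy of a fit.* Condition on the subjects used to choose $V$. For a unit vector $v\in V$,
$$E\{Z_{il}(v)^2\mid X_i\}\le\langle X_i,v\rangle^2+N_0^{-1}\Big(\int X_i^2v^2+\sigma^2\Big). \tag{A.5}$$
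By Minkowski's inequality and Gaussian moment bounds, $\int X_i^2v^2$ has bounded moments of every fixed order. Conditional independence then gives $E\prod_{l\le k}Z_{il}(v)^2\lesssim\lambda_V^{2k}$.

A median deviates only if at least $2d$ batch averages do. By Chebyshev's inequality and a union bound,
$$\Pr\{\Xi_V(P_V)>x\}\le r(1+4r)^d\,2^{4d}(B/x^2)^{2d}\le(B'/x)^{4d}$$
for constants $B,B'$. Hence $E\,\Xi_V(P_V)^2\lesssim1$.

A symmetric $k$-linear form on a Euclidean space attains its norm on the diagonal. Its norm is therefore at most twice its largest diagonal value in modulus on $\mathcal N$. So for any $Q$ and $k\le r$,
$$\sup_{v\in V,\,\|v\|=1}|m_k(Q,v)-m_k(P,v)|\le2\lambda_V^k\sqrt{d/n'}\,\{\Xi_V(Q)+\Xi_V(P_V)\}. \tag{A.6}$$
For a fit $Q$ we have $\Xi_V(Q)\le\Xi_V(P_V)$. Rescaling by $\lambda_V$ and applying Lemma 4 gives
$$\{E\,W^*(Q,P_V)^r\}^{1/r}\lesssim\lambda_V(d/n')^{1/(2r)}. \tag{A.7}$$

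*Model I.* Put $\Xi=1+\Xi_V(P_V)+\Xi_{\mathbb Rw}(P_w)$. By (A.6), the moment tensors of both $Q$ and $\tilde P$ are within $O(\Xi\delta_n^{r-1})$ of those of $P_V$. The moments of $\tilde P_w$ are within $O(\Xi\delta_n^r)$ of those of $P_w$.

Let $\delta$ be a large constant multiple of $\Xi^{1/(r-1)}\delta_n$. Apply Lemma 6(a) in $V$, then the choice of $w$, then Lemma 6(a) on the line:
$$\operatorname{diam}P_V\lesssim\operatorname{diam}Q+\delta\lesssim\operatorname{diam}Q_w+\delta\lesssim\operatorname{diam}P_w+\delta .$$
Lemma 6(b) now gives $W^*(\tilde P,P_V)\lesssim\delta$. By (A.4) and $\alpha\ge1$, projection on $V$ moves each atom by $O(\delta_n)$. Thus $H\lesssim\Xi^{1/(r-1)}\delta_n$, and $EH^r\lesssim\delta_n^r$.

*Model II.* We have $\dim V_j\le2^j+C\lesssim\sqrt n$, so the subsamples are large enough when $n\ge n_0$. Also $\lambda_{V_j}\le2^{-j\alpha}+N^{-1/2}$. Let $h_j$ be the Hausdorff distance between the means of $Q_j$ and those of $P_{V_j}$. By (A.7),
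$$(Eh_j^r)^{1/r}\lesssim(2^{-j\alpha}+N^{-1/2})(2^j\kappa_j^2/n)^{1/(4C)}. \tag{A.8}$$

Let $\mu_c^{(j)}$ be the projection of $\mu_c$ on $B_j\oplus\dots\oplus B_J$. Put $x_j=\max_c\operatorname{dist}(\mu_c^{(j)},U_j)$ and $x_{J+1}=0$. Since $\|\mu_c^{(j)}-\Pi_{V_j}\mu_c\|\le x_{j+1}$, we have $x_j\le x_{j+1}+h_j$. Hence
$$x_j\le\sum_{i\ge j}h_i,\qquad H\le\sum_{i\ge0}h_i+L2^{-J\alpha}. \tag{A.9}$$

Because $\kappa_j\le1+j$, the terms of (A.8) containing $2^{-j\alpha}$ sum to $O(\delta_n)$. Because $\kappa_j\le1+J-j$ and $2^J\le2\tau^{-1/\alpha}$, the others sum to
$$O\{N^{-1/2}(2^J/n)^{1/(4C)}\}=O(\tau). \tag{A.10}$$
Finally $2^{-J\alpha}\le R_0$. Minkowski's inequality completes the proof. ∎

### A.4 Proof of Theorem 1: Upper Bound

Put $\Delta=\Delta(P)$. Since $R_1$ and $R_2$ are nonincreasing, it suffices to prove the bound at this value.

*Two comparisons of rates.* First,
$$x:=R_0\min\{1,(R_0/\Delta)^{r-1}\}\le R_1+R_2. \tag{A.11}$$
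If $R_0=\delta_n$, then $x=R_1$. If $R_0=\tau$ in Model II, then $x\le\tau$ and
$$x^{2+1/\alpha}\le\tau^{4C+1/\alpha}\Delta^{2-4C}=(nN^{2C}\Delta^{4C-2})^{-1}\le\ell^{2+1/\alpha},$$
so $x\le R_2$.

Second, for $\Delta>0$,
$$\tau<\ell\quad\Longrightarrow\quad\ell\le(n\Delta^{4C})^{-\alpha}. \tag{A.12}$$
To see this, put $d=\ell^{-1/\alpha}$, so that $d^{2\alpha+1}=nN\Delta^{4C-2}$. If $d<n\Delta^{4C}$, then $d^{2\alpha}>N/\Delta^2$. It follows that $d^{4C\alpha+1}>nN^{2C}$, that is, $\ell<\tau$.

*Reduction to a good event.* Put $\Gamma=\max_c\operatorname{dist}(\mu_c,U)$. Then $\Gamma\le H$ and
$$W(\hat P,P)\le\Gamma+W(\hat P,P_U).$$
Given $U$, the last term has expectation $O(\delta_n)$ by (A.7). If $\Delta\le R_0$, Theorem 3 and (A.11) finish the proof.

Assume now that $\Delta>R_0$. Then $R_1=n^{-1/2}\Delta^{1-r}$ and $n\Delta^{4C}\ge1$. Let $\mathcal G=\{H\le c_1\Delta\}$ for a small constant $c_1$. The complement of $\mathcal G$ contributes at most a constant times
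$$E\{(H+\delta_n)1_{\mathcal G^c}\}\lesssim\Delta^{1-r}EH^r\lesssim R_1+R_2 .$$

On $\mathcal G$, the atoms of $\tilde P$ match those of $P$ one to one. Hence $\Delta(\tilde P)\asymp\Delta$ and $\Delta(P_U)\ge\Delta(P_w)\gtrsim\Delta$. By (A.6) and Lemma 4, $E\{W(\hat P,P_U)1_{\mathcal G}\}\lesssim R_1$. It remains to bound $E(\Gamma1_{\mathcal G})$.

*Approximation of the means.* Condition on the first half of the subjects, and put $b_k=E(X\langle X,w\rangle^k)$. The estimator $\hat b_k(d)$ is unbiased for $\Pi_db_k$. Summing (A.5) over $\varphi_1,\dots,\varphi_d$ and using conditional independence gives
$$E\|\hat b_k(d)-\Pi_db_k\|^2\lesssim(1+d/N)/n .$$
Within class $c'$, Gaussian integration by parts gives
$$E_{c'}\{X\psi(\langle X,w\rangle)\}=\mu_{c'}E_{c'}\psi+G_{c'}w\,E_{c'}\psi' .$$
Applying Lemma 5 to $P_w$, we find $\rho_c\mu_c=\sum_k\beta_{ck}b_k$. Therefore, on $\mathcal G$,
$$E\max_c\operatorname{dist}\big(\Pi_d\mu_c,\ \operatorname{span}_k\hat b_k(d)\big)\lesssim\Delta^{1-2C}\sqrt{(1+d/N)/n}. \tag{A.13}$$
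Take $d=\tilde d\asymp\ell^{-1/\alpha}$ and add the bias (A.4). This gives $E(\Gamma1_{\mathcal G})\lesssim R_1+\ell$, which is enough when $\ell\le\tau$.

Suppose that $\tau<\ell$. In Model I, (A.12) gives $\ell\le n^{-1/2}\Delta^{-2C}\lesssim R_1$, because $2C\le r-1$ and $\Delta$ is bounded.

In Model II, split $\mu_c$ into three frequency ranges.

1. Frequencies below $2^{j_0}\le2N$ contribute $O(R_1)$ by (A.13).
2. The part $\mu_c^{(j_0)}$ is within $x_{j_0}$ of $U_{j_0}$. For $j_0\le j\le J$ we have $2^{-j\alpha}\le N^{-1/2}$, so (A.8)–(A.10) give $Ex_{j_0}\lesssim\tau$.
3. The remaining tail has norm at most $L2^{-J\alpha}\lesssim\tau+R_1$.

Thus $E(\Gamma1_{\mathcal G})\lesssim R_1+\tau$. ∎

### A.5 Proof of Theorem 1: Lower Bound

Take independent $N(0,\sigma^2)$ errors. Let $\xi$ follow the $C$-point Gauss quadrature law, which shares its first $2C-1$ moments with $N(0,1)$. We use the covariance compensation of Wu and Yang (2020) and Bui (2026), but we compare two mixtures directly.

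*A divergence bound.* Let $M_z$ be the law of $\xi z+N(0,I-zz^T)$ on $\mathbb R^N$, with the two terms independent. If $\zeta=\max(\|z\|,\|z_0\|)\le8^{-1/2}$, then
$$\chi^2(M_z\,\|\,M_{z_0})\lesssim\|z-z_0\|^2\zeta^{4C-2}. \tag{A.14}$$

To prove this, let $\Lambda_z$ be the density of $M_z$ with respect to $N(0,I)$, and take norms under $N(0,I)$. Let $\gamma_k=E\,\mathrm{He}_k(\xi)$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial. Then $\gamma_k=0$ for $1\le k<2C$, and $|\gamma_k|\lesssim\sqrt{k!}$ by Cramér's inequality.

By Mehler's formula, the $k$th Hermite component of $\Lambda_z-\Lambda_{z_0}$ has $L^2$ norm
$$|\gamma_k|(k!)^{-1/2}\,\|z^{\otimes k}-z_0^{\otimes k}\|_{\rm HS}\lesssim k\zeta^{k-1}\|z-z_0\|.$$
By hypercontractivity (Janson, 1997), its $L^4$ norm is at most $3^{k/2}$ times its $L^2$ norm. Summing over $k\ge2C$ gives $\|\Lambda_z-\Lambda_{z_0}\|_4\lesssim\zeta^{2C-1}\|z-z_0\|$.

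Jensen's inequality gives $\Lambda_{z_0}\ge\exp\{-(y^2+1)/14\}$, where $y$ is the coordinate along $z_0$. Hence $\|1/\Lambda_{z_0}\|_2\lesssim1$, and the Cauchy–Schwarz inequality proves (A.14).

*The term $R_2$.* It suffices to treat Model II, which is contained in Model I. Let $d=\lceil R_2^{-1/\alpha}\rceil$ and $\delta=c_2d^{-\alpha}$. Let $D$ be $\Delta$ divided by the smallest gap in the support of $\xi$. For $\omega\in\{\pm1\}^d$, put
$$g_\omega=\delta d^{-1/2}\sum_{k\le d}\omega_k\varphi_{d+k},\qquad f_\omega=D\varphi_1+g_\omega,$$
$$G_0=c_3^2\,\varphi_1\otimes\varphi_1+16\delta^2(\Pi_{2d}-\Pi_d).$$
Let $P^f$ be the mixture with means $\xi f$ and common covariance $G_0-f\otimes f$.

Take $c_2$ and $c_3$ small, and take $\Delta_0$ so small that $D\le c_3/8$. Then $f_\omega\otimes f_\omega\preceq G_0/8$, condition (C2) holds, and $P^{f_\omega}\in\mathcal P(\Delta)$.

Condition on one subject's times $\mathbf t$, and put $\Sigma=G_0(\mathbf t,\mathbf t)+\sigma^2I$. Under $P^f$, the vector $\Sigma^{-1/2}y$ has law $M_z$ with $z=\Sigma^{-1/2}f(\mathbf t)$. Compare $f_\omega$ with $f_0=D\varphi_1$. We have
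$$\|z\|^2\le1/8,\qquad\|z_0\|\le D/c_3,\qquad\|z-z_0\|^2\le\sigma^{-2}\sum_jg_\omega(t_j)^2 .$$

By Khintchine's and Markov's inequalities, at least half of the sign vectors satisfy $\int g_\omega^{4C}\lesssim\delta^{4C}$. For these, (A.14) and Jensen's inequality bound the Kullback–Leibler divergence from $P^{f_0}$, for all $n$ subjects, by a constant times
$$n\{N\delta^2\Delta^{4C-2}+(N\delta^2)^{2C}\}\le2c_2^2\,d .$$
The last step uses $d\ge\ell^{-1/\alpha}$ and $d\ge\tau^{-1/\alpha}$.

Hoeffding's inequality and greedy selection give at least $e^{d/8}/4$ of these vectors with pairwise $|\omega^T\omega'|\le d/2$. Projecting on the frequencies in $(d,2d]$ shows that
$$W(P^{f_\omega},P^{f_{\omega'}})\ge E|\xi|\operatorname{dist}(g_\omega,\mathbb Rg_{\omega'})\gtrsim\delta .$$
Since $d\to\infty$ with $n$, Fano's inequality (Tsybakov, 2009) gives a risk of order at least $\delta\asymp R_2$ when $c_2$ is small.

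*The term $R_1$ in Model II.* Take $G_0=c_3^2\varphi_1\otimes\varphi_1$ and $D'=\max(D,\delta_n)$. Compare $f=D'\varphi_1$ with $f=(D'+x)\varphi_1$, where $x=c\,n^{-1/2}D'^{\,1-2C}\le D'$. By (A.14), the divergence for $n$ subjects is $O(c^2)$. The distance $W$ is at least $xE|\xi|\asymp R_1$. Le Cam's two-point inequality gives the bound.

*The term $R_1$ in Model I.* We use Nguyen et al. (2026, Theorem 7.7(ii)) in dimension one. Consider $C$-component normal mixtures with bounded means, variances in a fixed compact subinterval of $(0,\infty)$, weights at least $\rho_0<1/C$, and separation at least $\Delta$ in the distance $|\cdot|$. For all large $n$ and all small $\Delta>0$, the minimax $1$-Wasserstein risk for the distribution of the means is of order
$$\min\{n^{-1/(8C-4)},\ n^{-1/2}\Delta^{3-4C}\}.$$

Let $X_i$ be the constant curve equal to a small fixed multiple of the $i$th observation from such a mixture. Then (C2) holds, and the data (2.1) are a randomization of these observations. The lower bound $R_1$ follows. The case $\Delta=0$ follows by inclusion of classes. ∎

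### A.6 Proof of Theorem 2

Choose two univariate normal mixtures whose moments agree up to order $r-1$.

In Model II, take $\xi+N(0,1)$ and $N(0,2)$. In Model I, take two centred scale mixtures whose variance distributions are distinct but share their first $2C-2$ moments. Such a pair exists near the uniform law on $\{1,\dots,C\}$, because the first $2C-1$ moments are local coordinates for laws with $C$ distinct atoms.

Let $X$ be the constant curve equal to $a$ times a draw from one of the two mixtures, where $a$ is small. If $|X|\le\sigma$, let the $y_j$ be conditionally independent, with values $\pm\sigma$ and mean $X$. Otherwise let $y_j=X$. Conditions (C1)–(C3) hold.

Up to an error $O(e^{-c/a^2})$, each sign pattern has probability $E\prod_{j\le N}\{(1\pm X/\sigma)/2\}$. This is the expectation of a polynomial of degree $N\le r-1$, so it is the same for both mixtures. The two laws of the whole sample are thus within $O(ne^{-c/a^2})$ in total variation.

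Take $a=c'(\log n)^{-1/2}$ with $c'$ small. In Model II the distributions of the means are at distance of order $a$. In Model I the distributions of the covariances are at distance of order $a^2$. Le Cam's inequality completes the proof. ∎
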